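\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ml}{\underline{m}}
\newcommand{\mh}{\bar{m}}
\newcommand{\sgn}{\operatorname{sgn}}
\allowdisplaybreaks[4]

\begin{document}
\title{Multiple Equilibria in Network-Constrained Demand Response: A Sharp Threshold and the Role of Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A demand response scheme has a predictable outcome only if its equilibrium is unique. We study the bidding game of Chen, Scherpen and Monshizadeh, in which $N$ aggregators with quadratic costs submit bounded bids of either sign, subject to DC power flow limits. Their distributed algorithm assumes that a measure $\Delta$ of cost heterogeneity is at most $2$. We prove that the variational equilibrium is unique if $\Delta\le 2$ or the network is radial. On every graph with a loop, the constant $2$ cannot be increased: a larger value allows several equilibria, for large $N$ and suitable line and cost data. We then determine how badly uniqueness can fail. For any fixed heterogeneity above $2$, large $N$ and $1\le k\le N$, the worst-case number of connected components of variational equilibria on networks with at most $k$ independent loops is $(1+N/k)^{\Theta(k)}$. The lower bound is attained by isolated equilibria with distinct prices, each of which is a steady state of the algorithm. The upper bound holds for arbitrary heterogeneity and any number of congested lines.
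\end{abstract}

\section{Introduction}
Aggregators that sell load adjustments to a utility company influence both the clearing price and the flows in the network. Their competition is therefore a game with shared constraints, and its outcome is usually identified with a variational generalized Nash equilibrium (v-GNE). When that equilibrium is unique, the price is a function of the market data. Otherwise it also depends on how the bidding process is started.

Chen, Scherpen and Monshizadeh \cite{source} adapt the energy sharing mechanism of \cite{sharing} to this setting and propose a fully distributed algorithm for the resulting game. Their convergence theorem allows arbitrary initial estimates, but requires the cost coefficients to be sufficiently uniform. In the normalization used below, the requirement is $\Delta\le2$. It enters their proof through a cocoercivity estimate, so one may suspect that it is an artifact of the analysis. Indeed, when the bids are unbounded, the equilibrium allocation minimizes a strictly convex function, and \cite[Remark~3]{companion} notes that uniqueness then needs no restriction on the parameters. General algorithms for aggregative games, such as \cite{gadjov,bianchi,carnevale}, assume strong monotonicity and so do not tell us what happens to the game with bounded bids when $\Delta$ is large.

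Network topology is known to govern uniqueness in routing games \cite{milchtaich}, and it has been used to study the number of AC power flow solutions \cite{molzahn}. The counting results closest to ours concern other structures. Von Stengel \cite{stengel} constructs $n\times n$ bimatrix games of rank one with $2^n-1$ equilibria. R\"orig, Witte and Ziegler \cite{zonotopes} show that a central planar section of a zonotope with $n$ zones in fixed dimension $D$ has $\Theta(n^{D-1})$ vertices in the worst case. Both constructions choose their matrices freely. Here the constraints must obey Kirchhoff's laws on a network with few loops, and the costs may exceed the uniformity bound only slightly. In the other direction, even a single loop allows order $N$ congested lines, and counting active sets gives only an upper bound exponential in $N$. We are not aware of earlier bounds on the number of market equilibria in terms of the number of loops.

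We keep the model of \cite{source}, with quadratic costs, DC flows and common bid bounds of arbitrary sign. Our contributions are the following.
\begin{itemize}
\item We show that the v-GNE is unique if $\Delta\le2$ or the network is radial. For every graph with a loop and every $\Delta>2$, we give instances with at least three v-GNEs, using sufficiently many aggregators and suitable reactances.
\item For every fixed $\Delta>2$ and large $N$, we construct networks with $k$ loops and at least $d^k-1$ isolated v-GNEs, for any $d\ge2$ up to a constant multiple of $N/k$.
\item We prove that every instance with $1\le k\le N$ loops has at most $(1+N/k)^{O(k)}$ connected components of v-GNEs. The construction is thus optimal up to the constant in the exponent, and the count is polynomial in $N$ for each fixed $k$.
\end{itemize}
Section II recalls the scheme, and Section III reduces the game to a function of the price. Section IV contains the main results. Section V gives an example with three aggregators, and Section VI concludes. Most proofs are in the Appendix.

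\subsection{Notation}
We write $\one$ for the all-ones vector and $\Pi_l$ for row $l$ of a matrix $\Pi$. Vector inequalities are componentwise. A dot denotes the derivative with respect to a scalar parameter, and $U'_-$, $U'_+$ are one-sided derivatives. A \emph{convex partition} of a convex set divides it into finitely many disjoint convex \emph{cells}, which need not be closed. The \emph{overlay} of several partitions is their common refinement.

\subsection{Convex analysis}
We use the existence of Lagrange multipliers for convex quadratic programs, and three further standard facts.

First, let a strictly convex quadratic function be minimized over $\{x\mid Mx\le v+qv'\}$. On the set of feasible parameters $q$, the minimizer is continuous and piecewise affine with finitely many pieces, and the optimal value is convex \cite{bemporad}.

Second, for every matrix $M$ there is a constant $H$ such that the distance from any $x$ to any nonempty set $\{y\mid My\le v\}$ is at most $H$ times the sum of the constraint violations at $x$. This is Hoffman's bound \cite{hoffman}.

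Third, a finite family of convex sets in $\R^D$ with empty intersection has a subfamily of at most $D+1$ sets with empty intersection. This is Helly's theorem \cite{matousek}.

\section{Problem Statement}
The network is a connected simple graph of buses and lines, with a slack bus and reactances $\chi_l>0$. Its number of independent \emph{loops} is
\[
k=\#\text{lines}-\#\text{buses}+1,
\]
and it is \emph{radial} if $k=0$. Line flows $f_l$ obey the DC model: power balances at each bus, and the voltage law $\sum_l\pm\chi_lf_l=0$ holds around each cycle. Each aggregator $n\in\mathcal N=\{1,\dots,N\}$, $N\ge2$, is located at a bus. A bus may host any number of aggregators. We write $\Pi$ for the resulting matrix of line flow distribution factors.

The scheme of \cite{source} procures a total adjustment $r>0$ as follows.
\begin{itemize}
\item Aggregator $n$ bids $\beta_n\in[\underline\beta,\bar\beta]$, where $\underline\beta<\bar\beta$ are real numbers.
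\item For a constant $\alpha>0$, the price and the adjustments are
\begin{equation}\label{eq:clearing}
p=\frac{r-\one^\top\beta}{\alpha N},\qquad x_n=\alpha p+\beta_n .
\end{equation}
\item Given net loads $e\in\R^N$ and capacities $\hat x,\hat f>0$, the outcome must satisfy
\begin{equation}\label{eq:limits}
0\le x\le\hat x,\qquad -\hat f\le\Pi(e-x)\le\hat f .
\end{equation}
\end{itemize}
The bid is the intercept of a supply function, and $-\beta_n/\alpha$ is the price at which the aggregator starts to supply. Our examples use negative bid bounds, that is, a positive range for this starting price.

Let $K$ be the set of bid vectors that meet all these constraints. As in \cite{source}, we require $K$ to have a strictly feasible point.

\section{Game formulation}
Aggregator $n$ minimizes $a_nx_n^2+b_nx_n-px_n$, where $a_n,b_n>0$. We call the complete data an \emph{instance}. Put $q=\alpha p$ and
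\begin{gather*}
m_n=2\alpha a_n+\frac1{N-1},\qquad c_n=\alpha b_n,\\
\Phi(x)=\sum_{n}\Big(\frac{m_n}2x_n^2+c_nx_n\Big).
\end{gather*}
Differentiating each objective with respect to the player's own bid gives the pseudo-gradient
\begin{equation}\label{eq:F}
F(\beta)=\gamma^2\big(\nabla\Phi(x)-q\one\big),\qquad \gamma^2=\frac{N-1}{\alpha N}.
\end{equation}
A v-GNE is a point $\beta\in K$ such that $(\beta'-\beta)^\top F(\beta)\ge0$ for all $\beta'\in K$. We measure the heterogeneity of an instance by
\[
\Delta=\max_n\sqrt{m_n}-\min_n\sqrt{m_n}.
\]
The constants $\mu_n$ of \cite[Lemma~1]{source} equal $\gamma^2m_n$, so the assumption made there is exactly $\Delta\le2$.

We first reduce the game to one dimension, in the spirit of the treatment of rank-one games in \cite{adsul}. Let $X(q)$ be the set of all $x$ that satisfy \eqref{eq:limits} and
\[
\one^\top x=r,\qquad q+\underline\beta\le x_n\le q+\bar\beta\quad(n\in\mathcal N).
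\]
It is nonempty for $q$ in a compact interval $I$. Let $x(q)$ minimize $\Phi$ over $X(q)$, put $V(q)=\Phi(x(q))$, and define
\begin{equation}\label{eq:U}
U(q)=V(q)+\int_{\min I}^{q}\big(Ns-\one^\top\nabla\Phi(x(s))\big)\,ds .
\end{equation}
Since $V$ is convex and the integrand is continuous, $U'_-\le U'_+$ in the interior of $I$. A \emph{piece} is a maximal interval on which $x(\cdot)$ is affine. On each piece $U$ is quadratic, with
\begin{equation}\label{eq:curvature}
U''=N+\sum_n m_n\dot x_n(\dot x_n-1).
\end{equation}
Call $q$ \emph{stationary} if $U'_-(q)\le0\le U'_+(q)$, where the undefined inequality is omitted at an endpoint of $I$. Local minima and interior local maxima of $U$ are stationary.

\begin{lemma}\label{lem:potential}
The map $q\mapsto x(q)-q\one$ is a homeomorphism from the set of stationary points of $U$ onto the set of v-GNEs.
\end{lemma}
\begin{proof}
See Appendix.
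\end{proof}

In particular, a v-GNE exists, and different v-GNEs have different prices.

\section{Equilibrium analysis}
\subsection{Uniqueness}
By \eqref{eq:curvature}, negative curvature requires an aggregator with $0<\dot x_n<1$. A radial network excludes such aggregators, and a small $\Delta$ limits their effect.

\begin{theorem}\label{thm:unique}
If $\Delta\le2$ or $k=0$, then $U$ is strictly convex and the v-GNE is unique.
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Lower bound}
It is convenient to design examples with equality constraints and to convert them into instances afterwards. A \emph{skeleton} consists of a network with located aggregators, numbers $m_n>1/(N-1)$, $c_n\in\R$ and $\hat x_n>0$, a reference point $0\le x^0\le\hat x$, a set $\mathcal L_0$ of \emph{held lines}, and a nonempty set $\mathcal N_0$ of \emph{held aggregators}. For some $z>1$, we require $x_n^0=z$ and $\hat x_n=z+1$ for $n\in\mathcal N_0$, and $\hat x_n\le z-1$ for all other $n$.

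For $t\in[0,1]$, let $Y(t)$ be the set of all $0\le x\le\hat x$ with
\begin{gather*}
\one^\top x=\one^\top x^0,\qquad \Pi_lx=\Pi_lx^0\quad(l\in\mathcal L_0),\\
x_n=z-t\quad(n\in\mathcal N_0).
\end{gather*}
Let $y(t)$ minimize $\Phi$ over $Y(t)$, and put
\begin{equation}\label{eq:W}
W(t)=\Phi(y(t))+\frac{Nt^2}2+\int_0^t\sum_nm_ny_n(s)\,ds .
\end{equation}

\begin{lemma}\label{lem:realize}
Consider a skeleton such that
\begin{enumerate}
\item[(a)] every $Y(t)$ is nonempty, and one of them contains a point with $0<x<\hat x$;
\item[(b)] the rows $\one^\top$ and $\Pi_l$, $l\in\mathcal L_0$, are linearly independent.
\end{enumerate}
For every affine function $\ell$ there are an instance, with the same network and the same $m_n$, and a number $q_0>1$ such that $[q_0-1,q_0]\subseteq I$ and
\[
U(q_0-t)=W(t)+\ell(t)+\mathrm{const},\qquad t\in[0,1].
\]
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

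Our skeleton uses one loop to make $W$ concave. Each further loop has two buses whose aggregators are dispatched alternately. The voltage law passes their imbalance to the next loop, whose input therefore sweeps its range $d$ times for each sweep of the previous input. Alternating constraints also produce the zigzags in \cite{zonotopes}, and our choice of costs follows the approximation of a parabola by sawtooth functions in \cite{yarotsky}. The new point is that each factor $d$ can be realized with a single physical loop and $O(d)$ aggregators.

\begin{theorem}\label{thm:lower}
Fix $0<\ml<\mh$ with $\Delta=\sqrt{\mh}-\sqrt{\ml}>2$. There is $N_0=N_0(\ml,\mh)$ such that the following hold for all $N\ge N_0$, with instances in which $m_n\in\{\ml,\mh\}$ for all $n$.
\begin{enumerate}
\item[(i)] Every connected simple graph with a cycle carries an instance with at least three v-GNEs, for suitable reactances and locations.
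\item[(ii)] Let $k\ge1$ and $d\ge2$ be integers with
\begin{equation}\label{eq:budget}
8dk\le(1-4/\Delta^2)N .
\end{equation}
Then there is an instance with $k$ loops whose set of v-GNEs has at least $2d^k-1$ connected components. At least $d^k-1$ of them are single points. The cycles of its network are edge-disjoint and have length at most four.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Every v-GNE extends to a steady state of \cite[Algorithm~1]{source}, whatever the gain and step sizes. To see this, give each aggregator the true average bid and a common equilibrium multiplier as its estimates. One auxiliary variable must then offset the deviations of the bids from their average. The other can be chosen to divide the slack of each coupling constraint equally among the aggregators. Both conditions are Laplacian systems whose right-hand sides sum to zero, so they are solvable on a connected communication graph. Hence, on the instances of Theorem~\ref{thm:lower}, no tuning makes the limiting bids independent of the initialization.

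\subsection{Upper bound}
Once $O(k)$ flows and multipliers are fixed, the dispatch problem separates into small trees. We describe their solutions by \emph{expressions}, which are binary trees with affine functions at the leaves and $+$, $\max$ or $\min$ at the other nodes.

An expression $g$ on $\R^D$ has a convex partition $\mathcal P(g)$ on whose cells it is affine. For a leaf, the only cell is $\R^D$. If $g$ combines $g_1$ and $g_2$, we overlay $\mathcal P(g_1)$ and $\mathcal P(g_2)$ and split each cell according to whether $g_1\ge g_2$.

Counting cells layer by layer, as is done for neural networks \cite{raghu,goujon}, would give an exponent quadratic in the depth. The next two lemmas make it linear. The first uses the extreme point argument from the proof of the fractional Helly theorem \cite[Section~8.1]{matousek}. Part (i) of the second is Brent's depth reduction \cite{brent}, applied to our operations.

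\begin{lemma}\label{lem:overlay}
Consider $w$ convex partitions of a convex subset of $\R^D$. If every overlay of at most $D$ of them has at most $R$ cells, then the overlay of all of them has at most $\max\{1,\binom wD\}R$ cells.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{lemma}\label{lem:depth}
(i) An expression with $s$ leaves defines the same function as an expression of depth at most $3\log_{3/2}s$.

(ii) For any $D$ or fewer expressions on $\R^D$ of depth at most $h$, the overlay of their partitions has at most $8^{Dh}$ cells.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ with the following property. In every instance with $1\le k\le N$ loops, both the number of pieces of $x(\cdot)$ and the number of connected components of the set of v-GNEs are at most $(1+N/k)^{Ck}$.
\end{theorem}
\begin{proof}
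See Appendix.
\end{proof}

We can now combine the bounds. Let $\mathcal E(N,k,\delta)$ be the largest number of connected components of the set of v-GNEs among instances with $N$ aggregators, at most $k$ loops and $\Delta\le\delta$.

\begin{theorem}\label{thm:main}
If $k=0$ or $0\le\delta\le2$, then $\mathcal E(N,k,\delta)=1$. For each $\delta>2$ there is $c_\delta>0$ such that, for all sufficiently large $N$ and all $1\le k\le N$,
\[
(1+N/k)^{c_\delta k}\le\mathcal E(N,k,\delta)\le(1+N/k)^{Ck}.
\]
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:unique}. The upper bound follows from Theorems~\ref{thm:unique} and \ref{thm:upper}, because $(1+N/k)^k$ increases with $k$.

For the lower bound, apply Theorem~\ref{thm:lower}(ii) with $\ml=1$ and $\mh=(1+\delta)^2$, and put $\zeta=(1-4/\delta^2)/8$. If $k\le\zeta N/2$, take $d=\lfloor\zeta N/k\rfloor\ge2$. We obtain at least $d^k$ components, and $1+N/k\le2d/\zeta\le d^{\,1+\log_2(2/\zeta)}$. Otherwise take $d=2$ and use only $\lfloor\zeta N/2\rfloor$ loops. For large $N$ this gives at least $2^{\zeta N/4}$ components, while $(1+N/k)^k\le2^N$.
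\end{proof}

\section{Case study}
Multiplicity already occurs with three aggregators. Place aggregator $n$ at bus $n$ of a triangle with slack bus $3$ and reactances $\chi_{12}=\chi_{13}=1$, $\chi_{23}=2$. Let $\alpha=1$, $r=12$, $\hat x_n=12$, $[\underline\beta,\bar\beta]=[-70,-52]$, and
\[
a=\tfrac14(1,61,1),\quad b=(53,1,63),\quad e=(66,10,10).
\]
Then $m=(1,31,1)$. Line $(1,2)$ has capacity $10$ and carries $(2x_2-x_1+46)/4$ toward bus $1$. The other lines have capacity $100$ and never bind. The only effective line constraint is thus $2x_2-x_1\le-6$. Its gradient with respect to $\beta$ is a positive multiple of $v=(-4,5,-1)$.

\begin{table}[ht]
\caption{Three equilibria of one instance}
\label{tab:example}
\centering
\begin{tabular}{cccc}
\toprule
$p$ & $x$ & $\lambda$ & $\gamma^{-2}F+\lambda v$\\
\midrule
$58$ & $(6,\,0,\,6)$ & $11.4$ & $(-44.6,\,0,\,-0.4)$\\
$59$ & $(7,\,0.5,\,4.5)$ & $8.5$ & $(-33,\,0,\,0)$\\
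$63$ & $(10,\,2,\,0)$ & $0$ & $(0,\,0,\,0)$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:example} lists three feasible outcomes, with bids $\beta=x-p\one$ and line multipliers $\lambda$. All entries are exact. In each row the line is at capacity, and the last column vanishes except for negative entries at aggregators bidding $\bar\beta$. Each row is therefore a v-GNE. Aggregator $2$ sells nothing in the first, and aggregator $3$ sells nothing in the last. If line $(1,2)$ is opened, only the last equilibrium remains, by Theorem~\ref{thm:unique}.

\section{Conclusion}
The uniformity assumption of \cite{source} is the exact worst-case boundary of uniqueness on every meshed topology, and uniqueness does not need it on radial networks. Beyond that boundary, the worst-case number of equilibrium components in large markets with $1\le k\le N$ loops is $(1+N/k)^{\Theta(k)}$. Our large examples use a reactance ratio of order $N$ and capacities of very different sizes, so they do not describe typical feeders. We have not determined the best constant in the exponent, nor the count when reactance ratios are bounded.

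\appendix

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
By \eqref{eq:clearing}, $\beta=x-q\one$ is an affine bijection between $K$ and the pairs $(x,q)$ with $x\in X(q)$. Fix such a pair and put $g=Nq-\one^\top\nabla\Phi(x)$. For any other feasible pair we have $\one^\top(x'-x)=0$, so \eqref{eq:F} gives
\[
\gamma^{-2}(\beta'-\beta)^\top F(\beta)=\nabla\Phi(x)^\top(x'-x)+g\,(q'-q).
\]
Thus $\beta$ is a v-GNE if and only if $(x,q)$ minimizes the convex function $\Phi(x')+gq'$ over the feasible pairs. This means that $x=x(q)$ and that $q$ minimizes $V(q')+gq'$ over $I$. By \eqref{eq:U}, the latter condition is stationarity. Finally, $x(\cdot)$ is continuous and $q$ is an affine function of $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Since $U'$ has only upward jumps, it suffices to show that $U''>0$ on each piece. The vector $\dot x$ is constant on a piece, so we may restrict attention to an open subinterval on which the active constraints do not change. If no bid bound is active there, then $x(q)$ also minimizes $\Phi$ without the bid bounds. In that case $\dot x=0$ and $U''=N$. Otherwise $\dot x_j=1$ for some $j$.

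Suppose that $\Delta\le2$, and let $\vartheta=\sqrt{\min_nm_n\cdot\max_nm_n}$. The function $\sqrt m-\vartheta/\sqrt m$ increases from $-\Delta$ to $\Delta$ between the smallest and the largest $m_n$. Hence $|m_n-\vartheta|\le2\sqrt{m_n}$. Using $\one^\top\dot x=0$, we rewrite \eqref{eq:curvature} as
\[
U''=\sum_n\big(1+m_n\dot x_n^2-(m_n-\vartheta)\dot x_n\big).
\]
Term $n$ is at least $(1-\sqrt{m_n}\,|\dot x_n|)^2\ge0$, and term $j$ equals $1+\vartheta$. Hence $U''>0$.

Suppose instead that $k=0$. Deleting the lines at capacity divides the tree into zones. The flows between zones are constant, and so is the slack injection $\one^\top e-r$. Hence the $\dot x_n$ sum to zero in each zone. An aggregator at a capacity bound or a bid bound has $\dot x_n\in\{0,1\}$. The remaining aggregators of a zone have equal values of $m_nx_n+c_n$, since a small transfer between two of them is feasible in both directions. Their derivatives $\dot x_n$ therefore have a common sign and a nonpositive sum, so all of them are nonpositive. Thus no $\dot x_n$ lies in $(0,1)$, and \eqref{eq:curvature} gives $U''\ge N$.

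A strictly convex $U$ has exactly one stationary point, and Lemma~\ref{lem:potential} applies.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Set $\alpha=1$, $r=\one^\top x^0$ and $a_n=\frac12(m_n-\frac1{N-1})>0$. The rows $\Pi_l$ of the held lines are nonzero. We can therefore choose $e$ such that $|\Pi_le|>|\Pi_lx|$ for all $l\in\mathcal L_0$ and all $0\le x\le\hat x$. Then $|\Pi_l(e-x)|$ is positive and affine on this box. Put $\hat f_l=|\Pi_l(e-x^0)|$ for the held lines, and give the other lines capacities that are never reached.

For the moment, take $\bar\beta=0$ and $\underline\beta=-z-2$. By (a) and (b), some $x$ with $\one^\top x=r$ satisfies \eqref{eq:limits} strictly. Together with $q=z+1$, it gives a strictly feasible bid vector.

Let $t\in[0,1]$. Then $Y(t)\subseteq X(z-t)$. For $x\in X(z-t)$, the total violation of the constraints of $Y(t)$ is
\[
\rho(x,t)=\sum_{l\in\mathcal L_0}\big(\hat f_l-|\Pi_l(e-x)|\big)+\sum_{n\in\mathcal N_0}(z-t-x_n).
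\]
By Hoffman's bound, $x$ is within distance $H\rho(x,t)$ of $Y(t)$, with $H$ independent of $t$. Let $R$ exceed $H$ times the Lipschitz constant of $\Phi$ on the box. The minimizer of $\Phi+R\rho$ over $X(z-t)$ then lies in $Y(t)$, so it is $y(t)$.

The function $\rho$ is affine in $(x,t)$, and we absorb the part of $R\rho$ that is linear in $x$ into $c$. Now $x(z-t)=y(t)$. Since $\rho(y(t),t)=0$, we also have $V(z-t)=\Phi(y(t))$ up to an affine function of $t$, where $\Phi$ is the cost of the skeleton. Comparing \eqref{eq:U} with \eqref{eq:W} shows that $U(z-t)-W(t)$ is affine.

Finally, add a constant $c_0$ to every $c_n$ and subtract $s_0$ from both bid bounds. This preserves strict feasibility. The new minimizer at $q+s_0$ is the old one at $q$, and the one-sided derivatives of $U$ at these points differ by $N(s_0-c_0)$. Choose $s_0-c_0$ to obtain the slope prescribed by $\ell$. Then take $c_0$ so large that all $b_n=c_n$ are positive and $q_0=z+s_0>1$.
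\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $N_0$ so large that $\ml>1/(N_0-1)$. All flows below are changes relative to $x^0$. We proceed in four steps.

\emph{Step 1: a loop with negative curvature.}
Take a triangle $T_0T_1T_2$. Line $T_0T_1$ has reactance $\Lambda$, the other two lines have reactance $1$, and $T_0T_2$ is held. Put a held aggregator at $T_0$, $N_1$ aggregators at $T_1$ and $N_2$ aggregators at $T_2$. Those at $T_2$ have $m_n=\mh$, and all others in this proof have $m_n=\ml$. The aggregators at $T_1$ and $T_2$ have $c_n=0$, $x_n^0=2+\Lambda$ and $\hat x_n=4+2\Lambda$. Held aggregators have $c_n=0$ and $z=5+2\Lambda$.

Suppose that the adjustment at $T_0$ falls by $t$ and that the total in the triangle is fixed. Since $T_0T_2$ is held, a flow $t$ goes from $T_1$ to $T_0$. The voltage law forces a flow $\Lambda t$ from $T_1$ to $T_2$. Hence the total at $T_2$ falls by $\Lambda t$ and that at $T_1$ rises by $(1+\Lambda)t$. At the minimizer of $\Phi$, these changes are shared equally within each bus, and all values lie strictly between the capacity bounds.

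An aggregator moving at constant speed $\dot y_n$ contributes $m_n(\dot y_n^2+\dot y_n)$ to $W''$. For a held aggregator this is zero. The triangle and the term $Nt^2/2$ together contribute
\[
\Gamma=N+\ml\Big(\frac{(1+\Lambda)^2}{N_1}+1+\Lambda\Big)+\mh\Big(\frac{\Lambda^2}{N_2}-\Lambda\Big).
\]
Given $N'=N_1+N_2$, put $\varsigma=\sqrt{\ml}+\sqrt{\mh}$ and choose
\[
N_1=\big\lfloor N'\sqrt{\ml}/\varsigma\big\rfloor,\qquad \Lambda=\frac{N'\Delta}{2\varsigma}.
\]
Then $\ml/N_1+\mh/N_2=\varsigma^2/N'+O(1/N'^2)$ and $\mh-\ml=\Delta\varsigma$. It follows that, as $N'\to\infty$,
\begin{equation}\label{eq:Gamma}
\Gamma=N-N'\Delta^2/4+O(1),
\end{equation}
where the implied constant depends only on $\ml$ and $\mh$.

\emph{Step 2: proof of (i).}
Take $N'=N-1$, so that $\Gamma<0$ for large $N$. On a cycle of the given graph, choose adjacent buses $T_0,T_2$ and a third bus $T_1$. Give the three arcs the total reactances of Step~1, and let the reactances of all other lines tend to infinity. A DC flow minimizes $\sum_l\chi_lf_l^2$ for its injections. For injections on the cycle, the flows off the cycle therefore tend to zero.

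For large finite reactances, Step~1 thus applies with a response ratio arbitrarily close to $\Lambda$. Conditions (a) and (b) hold, and $W$ is a strictly concave quadratic. By Lemma~\ref{lem:realize}, we can give $U$ a strict local maximum at $q^*=q_0-\frac12$. The minima of $U$ over $I\cap(-\infty,q^*]$ and $I\cap[q^*,\infty)$ are attained away from $q^*$. Together with $q^*$, they give three stationary points.

\emph{Step 3: a chain of loops.}
For (ii), add buses $S_1,\dots,S_k$ to the triangle. Join $S_1$ to $T_0$ by a held line of reactance $1$, and put a second held aggregator at $S_1$. For each $j<k$, add buses $O_j,E_j$ and the lines
\[
S_jO_j,\qquad S_jE_j,\qquad E_jS_{j+1},\qquad O_jS_{j+1},
\]
with reactances $2,1,3,1$, respectively. The last of these lines is held. The network has $k$ loops, and the held line $T_0S_1$ fixes the total in the triangle, as Step~1 requires.

Let $\varepsilon_j=(3d)^{1-j}$. Each \emph{stage} $j=1,\dots,k$ consists of $d$ \emph{blocks} of aggregators, numbered $i=1,\dots,d$.
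\begin{itemize}
\item For $j<k$ and odd $i$, the block is one aggregator at $O_j$ with capacity $2\varepsilon_{j+1}$.
\item For $j<k$ and even $i$, it is four aggregators at $E_j$, each with capacity $\varepsilon_{j+1}$.
\item For $j=k$, it is one aggregator at $S_k$ with capacity $\varepsilon_k/d$.
\end{itemize}
All of them have $x_n^0=0$. The members of a block will have identical costs, so the minimizer $y(t)$ treats them equally. We therefore describe a block by the used fraction $w_{ji}\in[0,1]$ of its capacity.

The blocks and held aggregators number at most $4dk$, and we place all remaining aggregators at $T_1$ and $T_2$. By \eqref{eq:budget}, $N'\ge(1+4/\Delta^2)N/2$. Hence \eqref{eq:Gamma} gives
\begin{equation}\label{eq:margin}
\Gamma\le-(\Delta^2/4-1)N/2+O(1)\le-3\ml
\end{equation}
once $N_0$ is large enough, independently of $d$ and $k$.

Put $t_1=t$ and $t_{j+1}=\sum_i(-1)^{i-1}w_{ji}$. We claim that the constraints of $Y(t)$ on the chain are equivalent to
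\begin{equation}\label{eq:chain}
\sum_{i=1}^dw_{ji}=d\,t_j,\qquad j=1,\dots,k.
\end{equation}
Let $\phi_j$ be the total adjustment of stages $j,\dots,k$. Holding $T_0S_1$ means that $\phi_1=t$. For $j<k$, let $u$ and $v$ be the sums of $w_{ji}$ over odd and even $i$. By the voltage law, $O_jS_{j+1}$ carries no flow exactly when
\[
2\cdot2\varepsilon_{j+1}u=3\phi_{j+1}+(\phi_{j+1}+4\varepsilon_{j+1}v),
\]
that is, when $\phi_{j+1}=\varepsilon_{j+1}t_{j+1}$. The constraints therefore read $\phi_j=\varepsilon_jt_j$ for all $j\le k$. Moreover, $\phi_k=\frac{\varepsilon_k}d\sum_iw_{ki}$, and for $j<k$,
\[
\phi_j-\phi_{j+1}=\varepsilon_{j+1}(2u+4v)=\frac{\varepsilon_j}d\sum_iw_{ji}-\varepsilon_{j+1}t_{j+1}.
\]
The claim follows by backward induction on $j$.

Say that a stage is \emph{filled in order} if its fractions have the form $(1,\dots,1,*,0,\dots,0)$. For $t_j\in[0,1]$, exactly one such vector satisfies \eqref{eq:chain}, and it gives
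\begin{equation}\label{eq:fold}
t_{j+1}=\operatorname{dist}(d\,t_j,\,2\mathbb Z).
\end{equation}
This map sends $[0,1]$ onto itself. Filling all stages in order thus gives a point of $Y(t)$ for every $t\in[0,1]$. Each block is empty at one of these points and full at another, so averaging finitely many of them proves (a).

A transfer from $E_j$ to $O_j$ changes the flow on $O_jS_{j+1}$ and on no other held line. Transfers from $T_0$ to $T_2$ and from $T_0$ to $S_1$ do the same for the two remaining held lines. All these transfers are orthogonal to $\one$, which proves (b).

\emph{Step 4: costs and equilibria.}
The quadratic part of $\Phi$ for a block of stage $j$ is $\omega_jw_{ji}^2$, where
\[
\omega_j=2\ml\varepsilon_{j+1}^2\quad(j<k),\qquad \omega_k=\frac{\ml\varepsilon_k^2}{2d^2}.
\]
The even blocks were split in four so that this coefficient does not depend on $i$. Define
\[
A_1=-(\Gamma+\ml)/2,\qquad A_{j+1}=A_j/d^2-\omega_j .
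\]
We have $d^{2j}A_{j+1}=A_1-\sum_{i\le j}d^{2i}\omega_i$ and
\[
\sum_{i\le k}d^{2i}\omega_i=2\ml\sum_{i<k}9^{-i}+\frac{\ml}2\,9^{1-k}<\ml .
\]
Since $A_1\ge\ml$ by \eqref{eq:margin}, all of $A_1,\dots,A_{k+1}$ are positive. Choose the coefficients $c_n$ of the blocks so that the cost of stage $j$ is
\[
\Phi_j=\sum_i\Big(\omega_j(w_{ji}^2-w_{ji})+A_j\frac{2i-1-d}{d^2}\,w_{ji}\Big).
\]
The blocks supply $t$ in total, so they add $\ml t^2/2$ to the integral in \eqref{eq:W}. By Step~1, there is an affine function $\ell$ such that
\begin{equation}\label{eq:Wchain}
W(t)+\ell(t)=\min_w\Big(A_1t(1-t)+\sum_j\Phi_j\Big),
\end{equation}
where the minimum is over all fractions that satisfy \eqref{eq:chain}.

To evaluate it, put
\begin{gather*}
B_j=\sum_iw_{ji}(1-w_{ji}),\qquad P_j=\sum_{i<i'}(1-w_{ji})w_{ji'},\\
Q_j=\sum_{i<i'}(-1)^{i+i'}(1-w_{ji})w_{ji'} .
\end{gather*}
Then $B_j\ge0$ and $|Q_j|\le P_j$, and $P_j=0$ exactly when stage $j$ is filled in order. Expanding the squares yields the identities
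\begin{align*}
\sum_i(2i-1)w_{ji}-\Big(\sum_iw_{ji}\Big)^2&=B_j+2P_j,\\
t_{j+1}(1-t_{j+1})&=B_j+2Q_j .
\end{align*}
The first identity and \eqref{eq:chain} give
\[
\Phi_j=-A_jt_j(1-t_j)+A_{j+1}(B_j+2P_j)+2\omega_jP_j .
\]
Summing over $j$ and using the second identity, we find that the objective in \eqref{eq:Wchain} equals
\[
2\sum_{j<k}A_{j+1}(P_j-Q_j)+2\sum_{j\le k}\omega_jP_j+A_{k+1}(B_k+2P_k).
\]
This is nonnegative. It vanishes exactly when every stage is filled in order and $d\,t_k$ is an integer. By \eqref{eq:fold}, the last condition is then equivalent to $d^kt\in\mathbb Z$. Hence $W+\ell$ is nonnegative on $[0,1]$, and its zeros are exactly the multiples of $d^{-k}$.

Now apply Lemma~\ref{lem:realize}. The $d^k-1$ interior zeros give strict local minima of $U$. They are isolated stationary points, because $U$ is piecewise quadratic. Each of the $d^k$ open intervals between consecutive zeros contains a local maximum, which is also stationary. The isolated minima separate these maxima, so the $2d^k-1$ points lie in different components of the stationary set. Lemma~\ref{lem:potential} completes the proof.
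\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:overlay}]
We may assume that $w>D$. Pick one point in each cell of the full overlay. Shrink each cell of each partition to the convex hull of the picked points that it contains. The shrunken cells are compact and convex.

A cell of the full overlay determines $w$ shrunken cells with a nonempty intersection. Let $z$ be the point of least norm in that intersection. It lies in the given cell, so different cells give different points $z$.

If $z\ne0$, the $w$ shrunken cells and the open ball of radius $\|z\|$ about the origin have no common point. By Helly's theorem, the same holds for at most $D+1$ of these sets, and the ball must be one of them. Hence $z$ is already the point of least norm in the intersection of some $D$ of the shrunken cells. This is also true if $z=0$. Thus $z$ is determined by a choice of $D$ partitions and one cell of their overlay. There are at most $\binom wDR$ such choices.
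\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
(i) Let $g$ have $s\ge2$ leaves. By repeatedly descending to the larger child, we find a subexpression $g'$ with between $s/3$ and $2s/3$ leaves. Along the path from $g'$ to the root, the current value can be written as
\[
\min\{\max\{g'+g_0,\,g_1\},\,g_2\},
\]
starting from $(g_0,g_1,g_2)=(0,-\infty,+\infty)$. Indeed, a sum with a sibling expression is applied to $g_0,g_1,g_2$, a maximum to $g_1,g_2$, and a minimum to $g_2$. Each sibling enters each $g_i$ at most once. At the root, each $g_i$ either still has its initial value and can be omitted, or is an expression with at most $2s/3$ leaves. The displayed formula adds three levels, and the claim follows by induction on $s$.

(ii) For $h=0$ there is one cell. For $h\ge1$, the expressions have at most $2D$ children, each of depth at most $h-1$. By induction and Lemma~\ref{lem:overlay}, the overlay for the children has at most $\binom{2D}D8^{D(h-1)}\le4^D8^{D(h-1)}$ cells. The comparisons at the roots split each of these into at most $2^D$ cells.
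\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the interior of a piece, the stationary points form an empty set, a single point or the whole interior. With $P$ pieces, the stationary set therefore has at most $2P+1$ components. By Lemma~\ref{lem:potential}, it suffices to bound $P$. We do so in four steps, with absolute implied constants.

\emph{Step 1: cutting the network.}
Call a bus passive if it is not the slack bus and hosts no aggregator. Repeatedly delete passive buses of degree one and self-loops, and merge the two lines at any passive bus of degree two. A merged line receives the sum of the reactances and the smaller capacity. These operations preserve $X(q)$ and create no loops. Afterwards at most $N+1$ buses have degree below three, so there are $O(N+k)=O(N)$ buses and lines.

Next, replace each bus by a path of lines with zero reactance and capacities that are never reached. We can arrange that every bus has degree at most three and hosts at most one aggregator. There are still $O(N)$ buses and at most $k$ loops.

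Remove the lines outside a spanning tree. Root that tree, and repeatedly cut off a minimal subtree containing more than a fraction $1/k$ of the original number of buses. In total at most $2k$ lines are removed. By the degree bound, each resulting tree has $O(N/k)$ buses.

\emph{Step 2: a problem with few parameters.}
Let $\varphi$ denote the flows on the removed lines, and let $\nu$ be multipliers for the voltage law on a cycle basis. Adding unused coordinates if necessary, write $\theta=(q,\varphi,\nu)\in\R^D$ with $D=3k+1$.

For given $\theta$, minimize $\Phi(x)$ plus the $\nu$-weighted sum of the voltage law residuals. The constraints are nodal balance with slack injection $\one^\top e-r$, all capacities, the bid bounds at $q$, and the prescribed flows $\varphi$. The set $\Theta$ of parameters for which this problem is feasible is convex. All flows are affine functions of $(x,\varphi)$, so there is a unique solution $\tilde x(\theta)$.

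If this solution satisfies the voltage law, then it equals $x(q)$. Conversely, for each $q\in I$, the optimal flows and multipliers give a parameter $\theta_q\in\Theta$ whose solution does satisfy it. Suppose that $\theta_q$ and $\theta_{q'}$ lie in a convex set on which $\tilde x$ is affine. The residuals are then affine along the segment between them and vanish at both ends. They vanish throughout, so $x(\cdot)$ is affine between $q$ and $q'$.

Choose one interior point $q$ in each piece. We conclude that $P$ is at most the number of cells in any convex partition of $\Theta$ on whose cells $\tilde x$ is affine.

\emph{Step 3: a partition for one aggregator.}
The problem of Step~2 separates over the trees. Fix $n$ and root its tree at its bus. The flow from a bus to its parent is the net export of its subtree. Up to a term independent of $x$, the multipliers therefore replace each $c_i$ by an affine function $c_i(\theta)$. For a price $\lambda\in\R$, define
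\begin{align*}
s_i(\lambda,\theta)=\min\Big\{&\max\Big\{\frac{\lambda-c_i(\theta)}{m_i},\,0,\,q+\underline\beta\Big\},\\
&\ \hat x_i,\ q+\bar\beta\Big\}.
\end{align*}
Let $\eta_u(\theta)$ be the injection at bus $u$ from net loads, the slack and removed lines, which is affine in $\theta$. Define recursively
\[
Z_u=\eta_u+\sum_{i\text{ at }u}s_i+\sum_{v}\min\{\max\{Z_v,-\hat f_{uv}\},\hat f_{uv}\},
\]
where $v$ ranges over the children of $u$.

For $\theta\in\Theta$, $Z_u(\lambda,\theta)$ is the optimal export of the subtree at $u$ when exports are paid $\lambda$. This follows by induction from the leaves. The problem at $u$ separates over its aggregator and its children. The least cost of a child's subtree is strictly convex in its export, so a line limit projects the optimal export onto $[-\hat f_{uv},\hat f_{uv}]$.

Let $Z$ be the function at the root. It is continuous, and nondecreasing in $\lambda$. The export of the whole tree must be zero, and a multiplier for this constraint is a zero of $Z(\cdot,\theta)$. Conversely, at any zero $\lambda$ the optimal response is feasible and hence optimal, so $\tilde x_n(\theta)=s_n(\lambda,\theta)$. Both $Z$ and $s_n$ are expressions with $O(N/k)$ leaves. By Lemma~\ref{lem:depth}(i), we may take them to have depth at most $h=O(\log(1+N/k))$.

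Let $\lambda_n(\theta)$ be the zero of $Z(\cdot,\theta)$ of least absolute value. Classify $\theta\in\Theta$ by $\sgn\lambda_n(\theta)$ and by the cell of the overlay of $\mathcal P(Z)$ and $\mathcal P(s_n)$ that contains
\begin{equation}\label{eq:probe}
\big(\lambda_n(\theta)-\epsilon\sgn\lambda_n(\theta),\ \theta\big)
\end{equation}
for all small $\epsilon>0$. Such a cell exists, because finitely many convex cells divide a line into finitely many intervals.

We claim that each class is convex and that $\tilde x_n$ is affine on it. Take $\theta,\theta'$ in a class with positive sign, and let $(\bar\lambda,\bar\theta)$ be a convex combination of $(\lambda_n(\theta),\theta)$ and $(\lambda_n(\theta'),\theta')$. For small $\epsilon$, the two points \eqref{eq:probe} lie in one cell, and $Z$ is negative at both. Hence $(\bar\lambda-\epsilon,\bar\theta)$ lies in that cell, and $Z$ is negative there too. Since $Z$ is affine on the cell, letting $\epsilon\to0$ gives $Z(\bar\lambda,\bar\theta)=0$. By monotonicity, $\bar\lambda=\lambda_n(\bar\theta)$, so $\bar\theta$ belongs to the class. The same limit for $s_n$ shows that $\tilde x_n(\bar\theta)$ is the corresponding combination of $\tilde x_n(\theta)$ and $\tilde x_n(\theta')$.

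The negative sign is symmetric. For sign zero, the points $(0,\theta)$ and $(0,\theta')$ themselves lie in the cell and $Z$ vanishes on the segment between them. This proves the claim. Denote the resulting convex partition of $\Theta$ by $\mathcal Q_n$.

\emph{Step 4: counting.}
Consider at most $D$ of the partitions $\mathcal Q_n$, and give each its own price variable. A cell of their overlay is determined by at most $D$ signs and by a cell of the overlay of at most $2D$ expressions in the $2D$ variables $(\theta,\lambda_1,\dots,\lambda_D)$. By Lemma~\ref{lem:depth}(ii), there are at most $3^D8^{2Dh}$ such cells.

The map $\tilde x$ is affine on each cell of the overlay of all $N$ partitions. Step~2 and Lemma~\ref{lem:overlay} therefore give
\[
P\le\max\Big\{1,\binom ND\Big\}\,3^D\,8^{2Dh}.
\]
Finally, $k\le D\le4k$, $\binom ND\le(3N/k)^D$ and $1+N/k\ge2$. Hence $P\le(1+N/k)^{O(k)}$.
\end{proof}

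\end{document}
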